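\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,float,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\| #1\|}
\newcommand{\pos}[1]{[#1]_+}

\title{\textbf{A Direct Proof of Strong Convergence for a Projection-Free
Algorithm for Variational Inequalities in Hilbert Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

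\begin{document}
\maketitle

\begin{abstract}
D\'{i}az Mill\'{a}n showed that the Feasible Separation Projection Algorithm
(FSPA) converges strongly to the solution of a monotone variational inequality
that lies nearest to the starting point. We give a simpler proof under the
same assumptions. A short induction shows that the affine function defining
each Haugazeau half-space is bounded above, on the whole space, by a multiple
of the residual of the problem. Evaluated at a solution, this inequality makes
the iterates well defined and bounded. Evaluated at the later iterates, it
makes them a Cauchy sequence. The proof uses neither the weak topology nor
subsequences. In their place it needs only Lagrange multipliers for three
linear inequalities.
\end{abstract}

\section{Introduction}

Projection methods for monotone variational inequalities are often made
strongly convergent by anchoring every step at the starting point. This paper
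concerns the proof of one such result. Let $\Hi$ be a real Hilbert space, let
$T:\Hi\rightrightarrows\Hi$ be maximal monotone, and let
$C:=\{x\in\Hi:c(x)\le0\}$ for a continuous convex function $c:\Hi\to\R$.
We write $S^*$ for the set of solutions $x^*$ of the problem
\begin{equation}\label{eq:VIP}
  \text{find } x^*\in C \text{ and } u^*\in T(x^*) \text{ with }
  \ip{u^*}{y-x^*}\ge0 \qquad \forall y\in C.
\end{equation}

The Feasible Separation Projection Algorithm (FSPA) of D\'{i}az
Mill\'{a}n~\cite{DiazMillan2026} obtains $x^{k+1}$ by projecting $x^0$ onto
the intersection of a subgradient cut, a Minty cut supplied by an oracle, and
the Haugazeau half-space
\[
  W_k=\{x\in\Hi:\ip{x-x^k}{x^0-x^k}\le0\}.
\]
The main result of that paper, \cite[Theorem~4.5]{DiazMillan2026}, is that
$x^k$ converges strongly to the point of $S^*$ nearest to $x^0$.

Anchoring of this kind goes back to Haugazeau~\cite{Haugazeau1968}. It was
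developed in \cite{Combettes2000,SolodovSvaiter2000,BauschkeCombettes2001} and
combined with Minty cuts in \cite{BelloCruzIusem2009}. The established
convergence argument passes through the weak topology. One extracts a weakly
convergent subsequence, shows that its limit is a solution, identifies that
solution as the nearest one, and then recovers convergence in norm. This is
the route of \cite{DiazMillan2026}. A concise abstract version is
\cite[Proposition~2.1]{AlotaibiCombettesShahzad}, and a recent stochastic one
is \cite[Theorem~3.1]{Madariaga2026}.

The argument closest to ours is that of Bauschke, Chen and
Wang~\cite[Lemma~1.2]{BauschkeChenWang}. It concerns a different algorithm
which, like the shrinking projection method of
\cite{TakahashiTakeuchiKubota2008}, keeps every cut it has generated. Its
outer approximations are nested, so $x^j\in W_k$ whenever $j\ge k$, and the
Cauchy property follows by expanding a square. FSPA discards its old cuts, and
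the inclusion $x^j\in W_k$ can fail (Example~\ref{ex:notnested}).

Our observation is that the failure is controlled by the residual $r$, the
maximum of the constraint violation and the Minty gap. For each $k$ there is a
finite constant $\Lambda_k$ such that
\begin{equation}\label{eq:keyintro}
  \ip{x-x^k}{x^0-x^k}\le\Lambda_k\,r(x)\qquad\forall x\in\Hi.
\end{equation}
The induction proving \eqref{eq:keyintro} takes the place of the usual
induction proving $S^*\subseteq W_k$, which is the case $r(x)=0$. Since
$r(x^j)\to0$, the iterates satisfy the inequality of each fixed $W_k$ in the
limit $j\to\infty$. That is enough for the Cauchy argument, so the entire
passage through weak limits disappears.

The contribution is this use of \eqref{eq:keyintro}. The algorithm and the
theorem belong to \cite{DiazMillan2026}, and our estimates for the steps and
residuals follow that paper. The idea behind the induction, that multipliers
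compress past cuts into a single valid inequality, is familiar from
aggregation methods \cite{Kiwiel1983,ErmolievKryazhimskiiRuszczynski1997}.

Section~\ref{sec:prelim} proves two classical facts, and
Section~\ref{sec:algorithm} recalls the assumptions and the algorithm.
Section~\ref{sec:convergence} contains the convergence proof, which
Section~\ref{sec:positioning} compares with earlier arguments.

\section{Preliminaries}\label{sec:prelim}

We write $\pos{t}=\max\{t,0\}$, and $P_Q(x)$ for the unique point of $Q$
nearest to $x$. It exists whenever $Q$ is nonempty, closed and convex. A
continuous convex function on $\Hi$ has a subgradient at every point; see
\cite{BauschkeCombettes2011} for both facts. The normal cone is
$N_C(y)=\{n:\ip{n}{x-y}\le0\ \forall x\in C\}$ for $y\in C$, and is empty for
$y\notin C$.

We also use Farkas' lemma \cite[Corollary~22.3.1]{Rockafellar1970}: given a
vector $b$ and finitely many vectors $a_i$ in a Euclidean space, if
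$\ip{b}{e}\le0$ for every $e$ satisfying all the inequalities
$\ip{a_i}{e}\le0$, then $b$ is a nonnegative combination of the $a_i$. It
gives the multiplier rule for projection onto a polyhedron.

\begin{lemma}\label{lem:multipliers}
Let $f_1,\dots,f_m$ be continuous affine functions on $\Hi$ such that
$Q=\{x:f_i(x)\le0\ \forall i\}$ is nonempty. Let $x^0\in\Hi$ and
$p=P_Q(x^0)$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ with
\[
  \ip{x-p}{x^0-p}=\sum_{i=1}^m\lambda_i f_i(x)\qquad\forall x\in\Hi.
\]
\end{lemma}

\begin{proof}
Let $I=\{i:f_i(p)=0\}$, and write $f_i(x)=\ip{a_i}{x-p}$ for $i\in I$. If
$\ip{a_i}{e}\le0$ for all $i\in I$, then $p+te\in Q$ for small $t>0$, so
$\ip{x^0-p}{e}\le0$ by minimality of $p$. Farkas' lemma in the span of $x^0-p$
and the $a_i$ gives $x^0-p=\sum_{i\in I}\lambda_ia_i$ with $\lambda_i\ge0$.
Take the inner product with $x-p$, and put $\lambda_i=0$ for $i\notin I$.
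\end{proof}

Define the Minty gap and the residual by
\[
  \Phi(x):=\sup_{y\in C,\ v\in T(y)}\ip{v}{x-y},
  \qquad r(x):=\max\{0,\,c(x),\,\Phi(x)\}.
\]
The function $r:\Hi\to[0,+\infty]$ is a supremum of continuous functions, so
it is lower semicontinuous in the norm topology. The next lemma is the
classical argument of Minty~\cite{Minty1962}.

\begin{lemma}\label{lem:minty}
If $T$ is monotone and $T+N_C$ is maximal monotone, then
$S^*=\{x\in\Hi:r(x)=0\}$.
\end{lemma}

\begin{proof}
Let $(x,u)$ solve \eqref{eq:VIP}. Then $c(x)\le0$, and
$\ip{v}{x-y}\le\ip{u}{x-y}\le0$ for all $y\in C$ and $v\in T(y)$. Thus
$r(x)=0$. Conversely, if $r(x)=0$, then $x\in C$ and $\ip{v+n}{x-y}\le0$ for
all $y\in C$, $v\in T(y)$ and $n\in N_C(y)$. Maximality gives
$0\in T(x)+N_C(x)$, which means that $x\in S^*$.
\end{proof}

\section{Algorithm and standing assumptions}\label{sec:algorithm}

The four hypotheses below are those of \cite{DiazMillan2026}.

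\begin{assumption}\label{ass:constraint}
The constraint function $c:\Hi\to\R$ is continuous and convex, and
$C\ne\emptyset$. The subgradients of $c$ are uniformly bounded on each bounded
subset of $\{x:c(x)>0\}$.
\end{assumption}

\begin{assumption}\label{ass:slater}
A point $s\in\Hi$ with $c(s)<0$ is given.
\end{assumption}

\begin{assumption}\label{ass:operator}
Both $T$ and $T+N_C$ are maximal monotone, $C\subseteq\operatorname{dom}T$,
and $S^*\ne\emptyset$.
\end{assumption}

The Slater correction of a point $z\in\Hi$ is
\[
  R_s(z):=(1-\theta)z+\theta s,
  \qquad \theta:=\frac{\pos{c(z)}}{\pos{c(z)}-c(s)}\in[0,1).
\]
It lies in $C$, because convexity gives
$c(R_s(z))\le(1-\theta)\pos{c(z)}+\theta c(s)=0$.

\begin{assumption}\label{ass:oracle}
There are $\sigma\in(0,1]$, nonnegative numbers $\varepsilon_k\to0$, and
oracles $\mathcal O_k$ with the following properties. On any input $x\in\Hi$,
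the oracle $\mathcal O_k$ selects $\widetilde y\in\Hi$ and returns
$y=R_s(\widetilde y)$ and $v\in T(y)$ with
\begin{equation}\label{eq:oracle}
  \pos{\ip{v}{x-y}}\ge\sigma\pos{\Phi(x)}-\varepsilon_k.
\end{equation}
Along any bounded sequence of inputs $(x^k)$, the outputs of
$\mathcal O_k(x^k)$ remain bounded.
\end{assumption}

We state FSPA in terms of the affine functions that define its three cuts.

\begin{algorithm}[H]
\caption{Feasible Separation Projection Algorithm \cite{DiazMillan2026}}
\label{alg:main}
Start from any $x^0\in\Hi$ and repeat for $k=0,1,2,\ldots$
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item Take $g^k\in\partial c(x^k)$ if $c(x^k)>0$, and $g^k=0$ otherwise. Put
\[
  c_k(x)=\pos{c(x^k)}+\ip{g^k}{x-x^k}.
\]
\item Let $(y^k,v^k)$ be the output of $\mathcal O_k(x^k)$. Put
$h_k(x)=\ip{v^k}{x-y^k}$.
\item Put $w_k(x)=\ip{x-x^k}{x^0-x^k}$.
\item Let $x^{k+1}=P_{Q_k}(x^0)$, where
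\[
  Q_k=\{x\in\Hi:c_k(x)\le0,\ h_k(x)\le0,\ w_k(x)\le0\}.
\]
\end{enumerate}
\end{algorithm}

The set $Q_k$ is the intersection $C_k\cap H_k\cap W_k$ of
\cite{DiazMillan2026}. We omit the optional stopping test, which does not
alter the iterates.

\section{Convergence analysis}\label{sec:convergence}

Assumptions~\ref{ass:constraint}--\ref{ass:oracle} are in force throughout
this section.

\begin{lemma}\label{lem:key}
For every $k$, the iterate $x^k$ is well defined, and there is a finite
$\Lambda_k\ge1$ such that $w_k\le\Lambda_k r$ on $\Hi$.
\end{lemma}

\begin{proof}
Since $w_0=0$, we may take $\Lambda_0=1$. Assume the statement for $k$. We
have $c_k\le r$, because either $c_k=0$ or $c_k\le c$ by the subgradient
inequality. We also have $h_k\le\Phi\le r$, because $y^k\in C$. Thus $c_k$,
$h_k$ and $w_k$ are all at most $\Lambda_kr$. By Lemma~\ref{lem:minty}, $Q_k$
contains the nonempty set $S^*$, so $x^{k+1}$ exists.
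Lemma~\ref{lem:multipliers} now gives $\lambda_1,\lambda_2,\lambda_3\ge0$ with
\[
  w_{k+1}=\lambda_1c_k+\lambda_2h_k+\lambda_3w_k ,
\]
and we may take $\Lambda_{k+1}=(1+\lambda_1+\lambda_2+\lambda_3)\Lambda_k$.
\end{proof}

\begin{theorem}[D\'{i}az Mill\'{a}n]\label{thm:main}
Under Assumptions~\ref{ass:constraint}--\ref{ass:oracle}, the iterates of
Algorithm~\ref{alg:main} converge strongly to $P_{S^*}(x^0)$.
\end{theorem}

\begin{proof}
Put $d_k=\norm{x^k-x^0}$. Expanding a square gives
\begin{equation}\label{eq:square}
  \norm{x-x^k}^2=\norm{x-x^0}^2-d_k^2+2w_k(x)\qquad\forall x\in\Hi.
\end{equation}

\emph{The residuals vanish.}
At a point $x\in S^*$ we have $w_k(x)\le0$ by Lemma~\ref{lem:key}, so
\eqref{eq:square} shows that $(d_k)$ is bounded. At $x=x^{k+1}\in Q_k$, it
gives $\norm{x^{k+1}-x^k}^2\le d_{k+1}^2-d_k^2$. Hence $(d_k)$ is
nondecreasing with a finite limit $\ell$, and $\norm{x^{k+1}-x^k}\to0$.

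By Assumptions~\ref{ass:constraint} and~\ref{ass:oracle}, some constant $M$
bounds all $\norm{g^k}$ and $\norm{v^k}$. The functions $c_k$ and $h_k$ are
then $M$-Lipschitz and nonpositive at $x^{k+1}$. Therefore
$c_k(x^k)=\pos{c(x^k)}$ and $h_k(x^k)=\ip{v^k}{x^k-y^k}$ are both at most
$M\norm{x^{k+1}-x^k}$. With \eqref{eq:oracle} and $\sigma\le1$, this yields
\begin{equation}\label{eq:residual}
  \sigma\,r(x^k)\le M\norm{x^{k+1}-x^k}+\varepsilon_k\longrightarrow0.
\end{equation}

\emph{The sequence is Cauchy.}
Fix $k$ and take $x=x^j$ in \eqref{eq:square}. By Lemma~\ref{lem:key} and
\eqref{eq:residual},
\begin{equation}\label{eq:cauchy}
  \norm{x^j-x^k}^2\le d_j^2-d_k^2+2\Lambda_k\,r(x^j)
  \longrightarrow\ell^2-d_k^2\qquad(j\to\infty).
\end{equation}
The triangle inequality gives
$\limsup_{i,j\to\infty}\norm{x^i-x^j}\le2(\ell^2-d_k^2)^{1/2}$. This holds for
every $k$, and $d_k\to\ell$. Thus $(x^k)$ is Cauchy and converges strongly to
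some $\bar x$.

\emph{The limit is the nearest solution.}
Lower semicontinuity and \eqref{eq:residual} give $r(\bar x)=0$, so
$\bar x\in S^*$ by Lemma~\ref{lem:minty}. For $x\in S^*$, use $w_k(x)\le0$ in
\eqref{eq:square} and let $k\to\infty$:
\[
  \norm{\bar x-x^0}^2+\norm{x-\bar x}^2\le\norm{x-x^0}^2 .
\]
Hence $\bar x$ is the unique point of $S^*$ nearest to $x^0$.
\end{proof}

The growth of $\Lambda_k$ is irrelevant, because $k$ is fixed while
$j\to\infty$ in \eqref{eq:cauchy}. The next example is not part of the proof.
It shows that the residual term in \eqref{eq:cauchy} cannot be deleted.

\begin{example}\label{ex:notnested}
Take $\Hi=\R^2$, $T=0$, $s=(2,3)$ and
\[
  c(\xi_1,\xi_2)=\max\{4(1-\xi_1),\ 3(1-\xi_2),\ 2-\xi_2\}.
\]
Then $\Phi=0$, and all four assumptions hold with the oracle that returns
$y=s$ and $v=0$. Starting from $x^0=(0,0)$, the first three subgradient cuts
are $\xi_1\ge1$, $\xi_2\ge1$ and $\xi_2\ge2$. They produce
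\[
  x^1=(1,0),\qquad x^2=(1,1),\qquad x^3=(0,2).
\]
The point $x^3$ lies outside $W_1=\{\xi_1\ge1\}$, and
$\norm{x^3-x^1}^2=5>3=d_3^2-d_1^2$.
\end{example}

\section{Positioning with respect to the closest proofs}
\label{sec:positioning}

Our proof shares with \cite{DiazMillan2026} the Minty description of $S^*$ and
the derivation of \eqref{eq:residual}. Table~\ref{tab:comparison} lists the
remaining steps.

\begin{table}[H]
\centering\small
\caption{The steps in which the two proofs of Theorem~\ref{thm:main} differ.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{3.2cm}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & Proof in \cite{DiazMillan2026} & Present proof\\
\midrule
Induction
& $S^*\subseteq W_k$, by the projection inequality
& $w_k\le\Lambda_kr$, by three multipliers\\
Boundedness
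& Closedness and convexity of $S^*$, then a ball determined by $P_{S^*}(x^0)$
& Identity \eqref{eq:square} at any solution\\
Finding a limit
& Weak sequential compactness
& Identity \eqref{eq:square} at $x^j$, and completeness\\
It is a solution
& Weak lower semicontinuity of $c$ and $\Phi$
& Norm lower semicontinuity of $r$\\
It is the nearest one
& Weak lower semicontinuity of the norm
& Identity \eqref{eq:square} at any solution\\
Whole sequence
& Uniqueness of the weak cluster point
& Not needed\\
Norm convergence
& Radon--Riesz property
& Not needed\\
\bottomrule
\end{tabularx}
\end{table}

The classical argument can itself be trimmed. With $\bar x=P_{S^*}(x^0)$, the
inclusion $\bar x\in W_k$ reads
$\norm{x^k-\bar x}^2\le\ip{x^k-\bar x}{x^0-\bar x}$, which bypasses the ball
and the Radon--Riesz property. The trimmed argument still controls the
right-hand side by extracting a weakly convergent subsequence and proving that
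its limit is a solution. Quoting an abstract principle such as
\cite[Proposition~2.1]{AlotaibiCombettesShahzad} also keeps both steps: the
first is in its proof and the second is its hypothesis. The present proof has
neither. Its only additional ingredient is Lemma~\ref{lem:multipliers} with
$m=3$, that is, Farkas' lemma in dimension at most four.

The Cauchy argument of \cite{BauschkeChenWang} is \eqref{eq:cauchy} without
the residual term, and by Example~\ref{ex:notnested} it does not apply to FSPA
as it stands. Weak compactness has also been removed from other convergence
proofs by proof mining, for Halpern-type iterations in
\cite{FerreiraLeusteanPinto} and for Dykstra's algorithm in \cite{Pinto2023}.
We know of no earlier use of \eqref{eq:keyintro} to obtain the Cauchy property
for a Haugazeau-type method that discards its cuts.

\section{Conclusion}

The strong convergence theorem for FSPA holds, with its original hypotheses,
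as a consequence of one induction and one expansion of a square. The induction
records that each anchoring inequality is a nonnegative combination of earlier
cuts, and so is dominated by a multiple of the residual. Vanishing residuals
then force the iterates to be Cauchy.

The constants $\Lambda_k$ are not estimated, so the argument gives no rate for
$\norm{x^k-\bar x}$. The best-iterate bounds of \cite{DiazMillan2026} are
separate results and have not been revisited here.

\end{document}
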